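# How many bins? Sharp bounds for inverse estimation from histograms in Hilbert scales

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G05, 65J20.

*Key words and phrases.* Ill-posed problems, Gaussian white noise, histogram, optimal difficulty, hyperbolic cross, Abel's equation.

**Abstract.** An element $x$ of a ball in a Hilbert scale is to be estimated from the integrals of $y_\delta=Ax+\delta\xi$ over $n$ disjoint measurable sets, where $\xi$ is Gaussian white noise. Let $n_\delta$ be the number of unrestricted linear functionals needed for the optimal rate. For operators obeying a Nikolskii inequality and all $n\ge n_\delta$, we find the order of the error of the best histogram in two situations. The first comprises tensor powers of univariate operators whose Sobolev smoothing equals their degree of ill-posedness, such as the bivariate Abel operator. Here $n_\delta^{1+o(1)}$ bins never give the optimal rate, while $n_\delta^{1+\varepsilon}$ disjoint boxes do. The second is the worst case over univariate operators with less smoothing, when smoothness and degree of ill-posedness add up to more than $1/2$. Here polynomially or even exponentially more than $n_\delta$ bins are needed.

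## 1. Introduction

Let $A$ be a compact operator from a Hilbert space $X$ to $L_2(\Omega)$, $\Omega=(0,1)^d$. We consider the equation

$$y_\delta=Ax+\delta\xi \tag{1.1}$$

with Gaussian white noise $\xi$. Such data are often recorded as a histogram. The domain is divided into bins $B_1,\dots,B_n$, and only the numbers

$$(y_\delta,1_{B_i}),\qquad i=1,\dots,n, \tag{1.2}$$

are kept.

Mathé and Pereverzev (1999) measure the difficulty of an estimator by the number of linear functionals it uses. For degree of ill-posedness $a$ and smoothness $\mu$ in a scale of univariate Sobolev type, they obtain the optimal error $e_\delta=\delta^{\mu/(\mu+a+1/2)}$ and the optimal difficulty $n_\delta=\delta^{-1/(\mu+a+1/2)}$. Every design with the best order of approximation attains both. Their motivating example is the histogram, which they apply to Abel's equation. We ask how far this optimality of histograms extends if the bins may be arbitrary measurable sets tailored to the operator.

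Binned data were studied by Nychka and Cox (1989) and Johnstone and Silverman (1991). Sufficient levels of discretization are given by Plato and Vainikko (1990) and Mathé and Pereverzev (2006). Griebel and Jahn (2024) show that local averaging preserves the optimal rate for univariate integral equations. These works analyze given discretizations, and we know of no earlier sharp bound over all histograms for (1.1). One might expect no loss, since for noise-free $L_2$-approximation in Hilbert spaces of mixed smoothness above $1/2$, function values are as good as arbitrary functionals (Dolbeault, Krieg and Ullrich (2023)).

There is a loss, and we determine it in two cases. Put $\gamma=2\mu+2a+1$ and let $n\ge n_\delta$. Both results assume the link condition (A) and the Nikolskii inequality (N) of Section 2.

First let $d\ge2$, and let $A$ be the tensor power of a univariate operator mapping into $W_2^a$. Then $e_\delta$ and $n_\delta$ carry the logarithmic factors given in (2.2). By Theorems 3.2 and 4.2, the best histogram has an error of order

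$$e_\delta\left(1+\frac{\log(1/\delta)}{\log(n/n_\delta)+\log\log(1/\delta)}\right)^{(d-1)\mu/\gamma}. \tag{1.3}$$

Thus $n_\delta^{1+o(1)}$ bins are too few for every such operator. On the other hand, $n_\delta^{1+\varepsilon}$ disjoint dyadic boxes suffice (Theorem 3.3), whereas a product grid needs $n_\delta^{d-o(1)}$ cells.

Next let $d=1$ and $\mu+a>1/2$, and suppose only that $A$ maps into $W_2^{a/\theta}$, where $1<\theta\le\infty$. By Theorems 3.1 and 4.1, the error of the best histogram for the worst such operator has the order

$$\Psi_{n,\delta}:=\delta^{2\mu/\gamma}+\min\left\{\Big(\frac{\delta^2}{n}\Big)^{\mu/(\gamma+\theta)},\ \Big(\frac{\delta^2}{\log n}\Big)^{\mu/(\gamma+1)}\right\}. \tag{1.4}$$

For $\theta=\infty$ the first entry of the minimum is read as $1$. The optimal rate then costs the order $n_\delta^\theta$ of bins if $\theta<\infty$, and at least $\exp(cn_\delta)$ bins if $\theta=\infty$. In the latter case polynomially many bins give the rate $\delta^{\mu/(\mu+a+1)}$, up to a logarithm. So binning can add a further $1/2$ to the degree of ill-posedness. The extremal operator meets all conditions that Mathé and Pereverzev (1999) impose on the operator and the scale.

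Our upper bounds use fixed bins and linear estimators. The lower bounds allow nonlinear estimators and sequential refinement of the bins.

The closest work in method is that of Barnes, Han and Özgür (2020) on distributed estimation. They bound the trace of the Fisher information of an $n$-valued quantizer by $O(n)$ in general and by $O(\log n)$ for sub-Gaussian scores. We use the same trace, and the term with $\log n$ in (1.4) reflects their second bound. The other term and (1.3) need different estimates of the trace, as well as single partitions that attain them.

## 2. Setup

We begin with one variable. Let $L_1$ be a positive self-adjoint operator with an orthonormal eigenbasis $f_1,f_2,\dots$ and nondecreasing eigenvalues $\lambda_k\asymp k$. It generates the norms $\|x\|_s=\|L_1^sx\|$. For an operator $A_1$ with values in $L_2(0,1)$ and some $a>0$ we use the following conditions.

- **(A)** $\|A_1x\|\asymp\|x\|_{-a}$.
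- **(N)** $\|A_1x\|_{L_\infty}\le C\sqrt N\,\|A_1x\|$ for all $N$ and all $x\in F_N:=\operatorname{span}\{f_1,\dots,f_N\}$.
- **(S$_\theta$)** $\|A_1x\|_{W_2^{a/\theta}}\le C\|x\|$.

Here $1\le\theta\le\infty$, and (S$_\infty$) follows from (A). Condition (N) holds, for instance, if the normalized $A_1f_k$ form a uniformly bounded orthonormal system. **Conditions (A) and (N) are assumed throughout.**

In $d\ge1$ variables we put $A=A_1^{\otimes d}$ and $L=L_1^{\otimes d}$, and let $\{X_s\}$ be the scale generated by $L$. Condition (A) carries over, because $A_1L_1^a$ is bounded above and below. The solution lies in the unit ball of $X_\mu$, $\mu>0$. The error of an estimator $\hat x$ is the supremum of $(\mathbf E\|\hat x-x\|^2)^{1/2}$ over this ball. We compare three infima of the error.

- $\Delta_{n,\delta}$ refers to linear estimators based on at most $n$ arbitrary functionals $(y_\delta,\varphi_i)$.
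- $H_{n,\delta}$ refers to linear estimators based on (1.2), for a partition of $\Omega$ into at most $n$ measurable sets.
- $H^*_{n,\delta}$ refers to arbitrary estimators based on a sequential histogram. One starts by observing the bin $\Omega$. Then, at most $n-1$ times, one splits a bin in two and observes both parts. Each split may depend measurably on the earlier observations.

Both $\Delta_{n,\delta}$ and $H^*_{n,\delta}$ are at most $H_{n,\delta}$. For a partition $\mathcal B$, let $Q_{\mathcal B}$ be the orthogonal projector onto the functions that are constant on each bin.

Let $G_j$ be the span of the $f_{k_1}\otimes\dots\otimes f_{k_d}$ with $\sum_c\lfloor\log_2k_c\rfloor=j$. The eigenvalues of $L$ on $G_j$ have order $2^j$. Let $\Pi_j$ be the orthogonal projector onto $A(G_0+\dots+G_j)$. For $j\ge1$,

$$\dim G_j\asymp\operatorname{rank}\Pi_j\asymp2^jj^{d-1}. \tag{2.1}$$

With $\gamma=2\mu+2a+1$ and $\Lambda=\log(1/\delta)$ we set

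$$b_\delta=(\delta^2\Lambda^{d-1})^{-1/\gamma},\qquad e_\delta=b_\delta^{-\mu},\qquad n_\delta=b_\delta\Lambda^{d-1}. \tag{2.2}$$

These are the optimal resolution, error and difficulty for unrestricted designs, see Remark 4.1.

Constants in $\lesssim$ and $\asymp$ may depend on $a,\mu,\theta,d$ and on the constants in the assumptions, but not on $n$ or $\delta$. The noise level is taken below a threshold independent of $n$.

## 3. Regularization of histogram data

### 3.1. Description of the method

Given a resolution $b\ge1$, put

$$\alpha=b^{-2(a+\mu)},\qquad |||x|||^2=\|x\|_{-a}^2+\alpha\|x\|_\mu^2 .$$

Comparison of coefficients shows that $\|x\|\le b^a|||x|||$. The dual norm is denoted by $|||\cdot|||_*$. We call a bounded linear map $T$ from $X_\mu$ to a Euclidean space *stable* if

$$|||x|||^2\lesssim|Tx|^2+\alpha\|x\|_\mu^2 .$$

A sufficient condition is that, for some fixed $0<\nu\le a$,

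$$\|Ax\|\lesssim|Tx|+b^{-\nu}\|x\|_{\nu-a}. \tag{3.1}$$

To see this, apply $u^{2\nu}\le\varepsilon+C_\varepsilon u^{2(a+\mu)}$ to the eigenvalues $u$ of $L/b$. This gives $b^{-2\nu}\|x\|_{\nu-a}^2\le\varepsilon\|x\|_{-a}^2+C_\varepsilon\alpha\|x\|_\mu^2$, and the first term is absorbed by means of (A).

**Lemma 3.1.** *Let $T$ be stable, $\|x\|_\mu\le1$ and $z=Tx+\eta$. The minimizer $\hat x$ of the Tikhonov functional $|Tw-z|^2+\alpha\|w\|_\mu^2$ satisfies*

$$\mathbf E\|\hat x-x\|^2\lesssim b^{-2\mu}+b^{2a}v,\qquad v=\mathbf E|\eta|^2 .$$

*If the components of $\eta$ are centered and uncorrelated, with variances at most $\sigma^2$, one may instead take $v=\sigma^2\sum_i|||T_i|||_*^2$, where $T_i$ are the components of $T$.*

*Proof.* Equip $X_\mu$ with the inner product $\langle u,w\rangle=(Tu,Tw)+\alpha(u,w)_\mu$. By stability its norm dominates a multiple of $|||\cdot|||$. The normal equation reads

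$$\langle\hat x-x,w\rangle=(\eta,Tw)-\alpha(x,w)_\mu .$$

With respect to this inner product, the last functional of $w$ has norm at most $\sqrt\alpha$. The functional $(\eta,Tw)$ has norm at most $|\eta|$. In the uncorrelated case its expected squared norm is $\lesssim\sigma^2\sum_i|||T_i|||_*^2$. Hence $\mathbf E|||\hat x-x|||^2\lesssim\alpha+v$, and we multiply by $b^{2a}$. ∎

The next lemma replaces a partition of unity by true bins. It is an elementary form of the purification of Dvoretzky, Wald and Wolfowitz (1951).

**Lemma 3.2.** *Let $\psi_1,\dots,\psi_n\ge0$ be measurable with sum $1$, and let $w_1,\dots,w_n$ be vectors. If $Tx=\sum_iw_i(Ax,\psi_i)$ is stable, then*

$$H_{n,\delta}^2\lesssim b^{-2\mu}+\delta^2b^{2a}\sum_i|w_i|^2\int\psi_i .$$

*Proof.* Cut $\Omega$ into small cubes, and cut each cube $I$ into slabs of volumes $\int_I\psi_i$. Let $B_i$ be the union of the $i$-th slabs, so that $|B_i|=\int\psi_i$. As the cubes shrink, $1_{B_i}\to\psi_i$ weakly. By compactness $A^*1_{B_i}\to A^*\psi_i$ in norm. Thus $\sum_iw_i(y_\delta,1_{B_i})=Tx+\eta$, where $\mathbf E|\eta|^2\to\delta^2\sum_i|w_i|^2\int\psi_i$ uniformly on the unit ball. Apply Lemma 3.1. ∎

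We also need two approximation estimates. Assume (S$_\theta$) with $\theta<\infty$, and put $r=\min\{1/2,a/\theta\}$. Interpolation between (A) and (S$_\theta$) gives $\|A_1x\|_{W_2^r}\lesssim\|x\|_{\theta r-a}$. The projector $Q_M$ for $M$ equal intervals satisfies

$$\|y-Q_My\|^2\le M\iint_{|t-t'|\le1/M}|y(t)-y(t')|^2\,dt\,dt' .$$

Comparison with the Slobodetskii norm yields

$$\|(I-Q_M)A_1x\|\lesssim M^{-r}\|x\|_{\theta r-a}. \tag{3.2}$$

Let $D_0=Q_1$ and $D_s=Q_{2^s}-Q_{2^{s-1}}$ be the Haar projectors. Summing the same double integrals gives $\sum_s4^{rs}\|D_sy\|^2\lesssim\|y\|^2_{W_2^r}$. For $\theta=1$ the operator $(\sum_s2^{rs}D_s)A_1L_1^{a-r}$ is therefore bounded, and so is its tensor power.

For $s\in\mathbb N_0^d$ write $|s|=\sum_cs_c$ and $D_s=D_{s_1}\otimes\dots\otimes D_{s_d}$, and put $R_j=\sum_{|s|\le j}D_s$. Under (S$_1$) we obtain

$$\|(I-R_j)Ax\|\lesssim2^{-rj}\|x\|_{r-a},\qquad\operatorname{rank}R_j\asymp2^jj^{d-1}. \tag{3.3}$$

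### 3.2. Univariate operators

**Theorem 3.1.** *Let $d=1$, and let (S$_\theta$) hold with $1<\theta\le\infty$. If $\theta<\infty$, assume also $\mu+a>1/2$. Then $H_{n,\delta}\lesssim\Psi_{n,\delta}$ for all $n\ge n_\delta$.*

*Proof.* Put

$$b_1=(\delta^{-2}n)^{1/(\gamma+\theta)},\qquad b_2=(\delta^{-2}\log n)^{1/(\gamma+1)},\qquad b_*=\min\{n_\delta,\max\{b_1,b_2\}\}, \tag{3.4}$$

with $b_1=1$ if $\theta=\infty$. Then $\Psi_{n,\delta}\asymp b_*^{-\mu}$. Since $\delta^{-2}\le n^\gamma$ and $\theta>1$, there is a fixed $\varepsilon>0$ with $1+\max\{b_1,b_2\}\le n^{1-\varepsilon}$. It suffices to attain the error $b^{-\mu}$ at each of two resolutions.

*Resolution $b=N=\lceil\min\{n_\delta,b_2\}\rceil$.* Collect an orthonormal basis of $AF_N$ in a vector function $U(t)\in\mathbb R^N$. By (N), $|U(t)|\le C\sqrt N$ almost everywhere. The map $Tx=\int U\,Ax$ satisfies (3.1) with $\nu=a$, because the distance from $Ax$ to $AF_N$ is $\lesssim N^{-a}\|x\|$.

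We enclose the values of $U$ in a polytope by a known construction, cf. Kochol (1994). Let $m=\min\{N,\lfloor\varepsilon\log_5n\rfloor\}$, and split the coordinates into $K=\lceil N/m\rceil$ groups of size at most $m$. The unit sphere of each group has a $1/2$-net of at most $5^m$ points, whose convex hull contains the ball of radius $1/2$.

The norms of the $K$ parts of $U(t)$ add up to at most $C\sqrt{KN}$. Hence $U(t)$ lies in the convex hull of the net points multiplied by $2C\sqrt{KN}$. Call these vectors $w_i$. Their number is at most $N5^m\le n$.

Barycentric coordinates in a triangulation give a measurable partition of unity with $U=\sum_iw_i\psi_i$. By Lemma 3.2,

$$H_{n,\delta}^2\lesssim N^{-2\mu}\big(1+\delta^2N^{\gamma+1}/m\big)\lesssim N^{-2\mu}.$$

*Resolution $b=\min\{n_\delta,b_1\}$, for $\theta<\infty$.* Take $M=\lceil b^\theta\rceil$ equal intervals $I_i$, and let $T_ix=\sqrt M\int_{I_i}Ax$. The map $(T_i)_{i\le M}$ is stable by (3.1) and (3.2). We thin it out by sampling with ridge leverage scores, cf. Alaoui and Mahoney (2015).

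Let $v_i$ represent $T_i$ in $(X_\mu,|||\cdot|||)$, and put $\tau_i=|||v_i|||^2$. Then $\|\sum_iv_i\otimes v_i\|\lesssim1$ by (A). Since $\mu+a>1/2$,

$$\sum_i\tau_i=\sum_k\frac{\|Q_MAf_k\|^2}{|||f_k|||^2}\lesssim\sum_k\frac1{1+(\lambda_k/b)^{2(a+\mu)}}\lesssim b .$$

Put $p=\min\{1,n/(16M)\}$ and $p_i=\min\{1,p+C_0\tau_i\log2M\}$. Let $\chi_i$ be independent Bernoulli variables with means $p_i$. The centered operators $Y_i=(\chi_i/p_i-1)v_i\otimes v_i$ act on a space of dimension at most $M$, and vanish if $p_i=1$. With $R=(C_0\log2M)^{-1}$ we have $\|Y_i\|\le R$ and $\sigma^2:=\|\sum_i\mathbf EY_i^2\|\lesssim R$.

The matrix Bernstein inequality (Tropp (2012)) states that

$$\mathbb P\Big(\Big\|\sum_iY_i\Big\|\ge t\Big)\le2M\exp\Big(-\frac{t^2}{2\sigma^2+2Rt/3}\Big).$$

For any fixed $t>0$ this is at most $1/4$ if $C_0$ is large. Using Markov's inequality twice, we find a realization with

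$$\Big\|\sum_iY_i\Big\|<t,\qquad\sum_i\chi_i\le4\sum_ip_i,\qquad\sum_i\frac{\chi_i\tau_i}{p_i}\le4\sum_i\tau_i .$$

For small $t$ the first inequality makes $T=(p_i^{-1/2}T_i)_{\chi_i=1}$ stable. By the second, the selected intervals and the complement of their union form at most $1+n/4+Cb\log2M\le n$ bins. By the third, Lemma 3.1 applies with $v\lesssim\delta^2b/p$. Therefore

$$H_{n,\delta}^2\lesssim b^{-2\mu}\big(1+\delta^2b^\gamma+\delta^2b^{\gamma+\theta}/n\big)\lesssim b^{-2\mu}.\qquad∎$$

### 3.3. Tensor products

For $d\ge2$ and $n\ge n_\delta$ put

$$\omega=1+\frac{\Lambda}{\log(\Lambda n/n_\delta)},\qquad b=b_\delta\,\omega^{-(d-1)/\gamma},\qquad\rho=\frac n{b\Lambda^{d-1}}=\frac n{n_\delta}\,\omega^{(d-1)/\gamma}. \tag{3.5}$$

Then $b^{-\mu}$ is the quantity (1.3). Moreover $1\le\omega\le\Lambda$, $\log b\asymp\Lambda$, and

$$\delta^2b^\gamma(\Lambda\omega)^{d-1}=1. \tag{3.6}$$

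Both $1+\log\rho$ and $\log(n/b)$ have the order $\log(\Lambda n/n_\delta)$. This is immediate except for the lower bound on $\log\rho$ when $n<\Lambda n_\delta$, and there it follows from $\omega\ge\Lambda/(2\log\Lambda)$. Consequently

$$\min\{\Lambda,1+\log\rho\}\asymp\min\{\Lambda,\log(n/b)\}\asymp\Lambda/\omega . \tag{3.7}$$

By the *grid* $m\in\mathbb N_0^d$ we mean the partition into dyadic boxes with sides $2^{-m_1},\dots,2^{-m_d}$. Functions in the range of $D_s$ are constant on its boxes whenever $s\le m$ coordinatewise.

**Theorem 3.2.** *Let $d\ge2$ and let (S$_1$) hold. Then $H_{n,\delta}\lesssim e_\delta\,\omega^{(d-1)\mu/\gamma}$ for all $n\ge n_\delta$.*

*Proof.* Choose $j$ with $2^j\le c_0b<2^{j+1}$, where $c_0\le1$ is a small constant. Put

$$l=\min\{j,\,1+\lfloor d^{-1}\log_2\rho\rfloor\},\qquad J=l(\lfloor j/l\rfloor+d).$$

Consider the grids $m\in(l\mathbb N_0)^d$ with $|m|=J$. Their number is $K\lesssim(j/l)^{d-1}\asymp\omega^{d-1}$, by (3.7).

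Every $s$ with $|s|\le j$ lies below one of these grids: round its coordinates up to multiples of $l$, and then increase the first one as needed. Call this grid $m(s)$, and let $R^m$ be the sum of the $D_s$ with $|s|\le j$ and $m(s)=m$.

For each box $I$ of each grid $m$ define

$$\psi_{m,I}=K^{-1}1_I,\qquad w_{m,I}=K|I|^{-1}R^m1_I .$$

The $\psi_{m,I}$ sum to $1$. Their number is $K2^J\le Cj^{d-1}2^{j+dl}\le C'c_0n$, which is at most $n$ for small $c_0$. Further,

$$\sum_{m,I}w_{m,I}(y,\psi_{m,I})=R_jy,\qquad\sum_{m,I}\|w_{m,I}\|^2\int\psi_{m,I}=K\operatorname{rank}R_j .$$

The map $R_jA$ is stable by (3.1) and (3.3). Lemma 3.2 and (3.6) give

$$H_{n,\delta}^2\lesssim b^{-2\mu}+\delta^2b^{2a+1}(\Lambda\omega)^{d-1}=2b^{-2\mu}.\qquad∎$$

### 3.4. Bins that are boxes

The bins just constructed are finely interlaced. With boxes there is an obstacle, because long thin boxes of different directions cross. We overcome it by letting each pair of grids share the domain according to a checkerboard of its own.

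**Theorem 3.3.** *Let $d\ge2$, let (S$_1$) hold, and fix $\varepsilon>0$. For $\delta<\delta_0(\varepsilon)$ there are at most $n_\delta^{1+\varepsilon}$ disjoint dyadic boxes, not necessarily covering $\Omega$, whose observations admit a linear estimator with error at most $C_\varepsilon e_\delta$.*

*Proof.* Let $b=b_\delta$, $2^j\asymp b$ and $l=\lceil\varepsilon j/(5d)\rceil$. Divide the indices $|s|\le j$ into classes $\sigma=1,\dots,K$ according to the vector $(\lceil s_c/l\rceil)_c$. Then $K$ is bounded in terms of $\varepsilon$ and $d$, and within a class each $s_c$ takes at most $l$ values.

Let $R^\sigma$ be the sum of the $D_s$ over class $\sigma$. As above, there are grids $m^\sigma$ lying above all indices of the respective class, with a common sum $|m^\sigma|=J\le j+dl$.

*The boxes.* Let $r_p=\pm1$ be the Rademacher function given by the $p$-th binary digit. For an ordered pair $\sigma\ne\tau$ choose a coordinate $c$ with $m_c^\sigma\le m_c^\tau$. Then choose an integer

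$$p\in(m_c^\sigma+l,\ m_c^\sigma+3l]$$

that is not a value of $s_c$ in class $\tau$. At least $l$ choices are available. For small $\delta$ we have $l\ge K^2$, so all the chosen pairs $(c,p)$ can be made distinct.

Put $r_{\sigma\tau}(t)=r_p(t_c)$. This function is constant on the boxes of both grids $m^\sigma+3l$ and $m^\tau+3l$, where $3l$ is added to every coordinate. Define

$$g_\sigma=\prod_{\tau\ne\sigma}\big(1+\operatorname{sgn}(\tau-\sigma)\,r_{\sigma\tau}r_{\tau\sigma}\big).$$

Then $0\le g_\sigma\le2^K$, and $g_\sigma g_\tau=0$ for $\sigma\ne\tau$. We take the boxes of the grid $m^\sigma+3l$ on which $g_\sigma\ne0$, for all $\sigma$. They are disjoint, and their number is at most $K2^{j+4dl}\le n_\delta^{1+\varepsilon}$.

*The data.* Put $\Phi y=\sum_\sigma R^\sigma(g_\sigma y)$. Its Haar coefficients are $(y,g_\sigma h)$, with $h$ a Haar function of class $\sigma$. Each $g_\sigma h$ is a combination of indicators of our boxes. Thus $\Phi y_\delta$ is observable, with total noise variance at most $4^K\delta^2\operatorname{rank}R_j$.

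*Stability.* In one variable, multiplication by $r_p$ maps the range of $D_s$ into that of $D_{\max\{s,p\}}$, provided $p\ne s$.

Let $s$ belong to class $\sigma$, and expand $g_\sigma-1$ into products of Rademacher functions. In each product the digits are distinct, and none has position $s_c$ in coordinate $c$. At least one factor is of the form $r_{\sigma\tau}$, and its position exceeds the corresponding $s_c$ by more than $l$. Hence $R_{|s|+l}(g_\sigma-1)D_s=0$. Taking adjoints,

$$D_s(g_\sigma-1)R_{|s|+l}=0 .$$

Put $R_i=0$ for $i<0$. For $i<j$ it follows that

$$(R_j-R_i)y=(R_j-R_i)\Big[\Phi y-\sum_\sigma R^\sigma(g_\sigma-1)(I-R_{i+l})y\Big].$$

The numbers $u_i=\|(I-R_i)y\|$ therefore satisfy

$$u_i\le u_j+\|\Phi y\|+K2^Ku_{i+l}.$$

Apply this for $i=j-l,j-2l,\dots$ until $i$ is negative. This takes at most $1+5d/\varepsilon$ steps and gives

$$\|y\|\le C_\varepsilon\big(\|\Phi y\|+\|(I-R_j)y\|\big).$$

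By (3.1) and (3.3), $\Phi A$ is stable. Lemma 3.1 and (2.2) complete the proof. ∎

*Remark 3.1.* A product partition with $n$ cells has a factor with at most $n^{1/d}$ cells, say the first. Some nonzero $x_1\in F_{\lfloor n^{1/d}\rfloor+1}$ is invisible to that factor. The element $x_1\otimes f_1\otimes\dots\otimes f_1$ then shows that the error is $\gtrsim n^{-\mu/d}$. So product partitions need $n\gtrsim b_\delta^d$ cells for the optimal rate.

## 4. Lower bounds for $H^*_{n,\delta}$

For an orthogonal projector $\Pi$ of finite rank put

$$\kappa_n(\Pi)=\sup_{\mathcal B}\|Q_{\mathcal B}\Pi\|_{HS}^2=\sup_{\mathcal B}\sum_{B\in\mathcal B}\frac{\|\Pi1_B\|^2}{|B|}\le\operatorname{rank}\Pi ,$$

where $\mathcal B$ runs over partitions into at most $n$ sets of positive measure. This is the analogue of the Fisher information trace of Barnes, Han and Özgür (2020). We combine it with Assouad's method, which Arias-Castro, Candès and Davenport (2013) applied to sequential measurements.

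**Lemma 4.1.** *Let $F\subset X_\mu$ be an $N$-dimensional subspace on which $\|x\|_\mu\lesssim b^\mu\|x\|$ and $\|Ax\|\lesssim b^{-a}\|x\|$. If the range of $\Pi$ contains $AF$, then*

$$(H^*_{n,\delta})^2\gtrsim\min\Big\{b^{-2\mu},\ \frac{\delta^2b^{2a}N^2}{\kappa_n(\Pi)}\Big\}.$$

*Proof.* Let $x_1,\dots,x_N$ be an orthonormal basis of $F$. Define $\tau>0$ by letting $N\tau^2$ be a small constant times the asserted minimum. The elements $x_\zeta=\tau\sum_k\zeta_kx_k$, $\zeta\in\{\pm1\}^N$, then lie in the unit ball of $X_\mu$. Let $P_\zeta$ be the law of the observations, and let $\zeta^k$ arise from $\zeta$ by changing the $k$-th sign.

Each split adds one unit function $h_i$ to the range of the histogram projector, orthogonal to the previous ones. Given the past, $(y_\delta,h_i)$ is normal with mean $(Ax,h_i)$ and variance $\delta^2$. If $\mathcal B$ is the final partition, the chain rule gives

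$$\mathrm{KL}(P_\zeta,P_{\zeta^k})=\frac{2\tau^2}{\delta^2}\,\mathbf E_\zeta\|Q_{\mathcal B}Ax_k\|^2 .$$

For every partition, $\sum_k\|Q_{\mathcal B}Ax_k\|^2\lesssim b^{-2a}\kappa_n(\Pi)$. By the choice of $\tau$, the average of the divergences over $k$ and $\zeta$ is at most $1/2$. By Pinsker's and Jensen's inequalities, so is the average total variation distance.

For any estimator, the mean squared errors of its $k$-th coordinate under $P_\zeta$ and $P_{\zeta^k}$ add up to at least $\tau^2(1-\mathrm{TV}(P_\zeta,P_{\zeta^k}))$. Hence its average risk is at least $N\tau^2/4$. ∎

*Remark 4.1.* We recover the standard facts that $\Delta_{n,\delta}\asymp e_\delta$ for $n\ge n_\delta$, and that $\Delta_{n,\delta}/e_\delta\to\infty$ if $n=o(n_\delta)$. Take $2^j\asymp b_\delta$ with $\operatorname{rank}\Pi_j\le n_\delta$. The upper bound is Lemma 3.1 for $T=\Pi_jA$, which satisfies (3.1) with $\nu=a$. The lower bound follows from the last proof with $F=G_j$, since that proof covers any design once $\kappa_n$ is replaced by $\operatorname{rank}\Pi_j$. If $n=o(n_\delta)$, some $G_i$ with $2^i=o(b_\delta)$ has dimension greater than $n$, and so contains an element invisible to the design.

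We now show that Theorem 3.1 cannot be improved.

**Theorem 4.1.** *Let $d=1$, $a>0$ and $1<\theta\le\infty$. There is an operator $L$ on $L_2(0,1)$ with eigenvalues $\lambda_k\asymp k$ such that $A=L^{-a}$ satisfies (A), (N) and (S$_\theta$), and*

$$H^*_{n,\delta}\gtrsim\Psi_{n,\delta}\qquad\text{for every }\mu>0\text{ and all }n\ge n_\delta .$$

*Proof.* We move a random subspace of a high wavelet level to a low place in the spectrum of $L$.

*A sign matrix.* We use Theorem 4.6.1 of Vershynin (2018). For an $s\times N$ matrix $\Gamma$ of independent symmetric signs, it gives, with probability at least $1-2e^{-t^2}$,

$$\big|\,|\Gamma v|-\sqrt s\,\big|\le C(\sqrt N+t)\qquad\text{for all unit vectors }v .$$

Take an $M\times N$ matrix with $M/N$ large. Apply the bound to the whole matrix with $t=2$, and to each set $S$ of $s$ rows with $t^2=3s\log(eM/s)$. The failure probabilities add up to at most $2e^{-4}+2\sum_{s\ge1}e^{-2s}<1$. So there is a sign matrix with

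$$|\Gamma v|\ge\tfrac12\sqrt M\,|v|,\qquad\|\Gamma_S\|^2\lesssim N+s\log(eM/s)\quad\text{whenever }|S|=s . \tag{4.1}$$

*The subspaces.* Take the periodized orthonormal basis generated by a compactly supported wavelet of regularity greater than $a$, see Daubechies (1992). Level $m$ consists of $2^m$ functions bounded by $C2^{m/2}$, whose supports have bounded overlap. For $0\le s\le a$, the $W_2^s$-norm is dominated by the $\ell_2$-norm of the coefficients weighted by $2^{ms}$. For a fixed integer $m_0$, each level $m\ge m_0$ contains $M=2^{m-m_0}$ wavelets $\phi_i$ supported in disjoint periodic intervals $I_i$ of length $1/M$.

For all large $j$ put $N=2^j$. Let $m(j)=\lceil\theta j\rceil$ if $\theta<\infty$, and $m(j)=2^j$ otherwise. These levels are distinct, and $M/N\to\infty$ for $M=2^{m(j)-m_0}$. Within level $m(j)$ define

$$Z_j=\Big\{\sum_{i=1}^M(\Gamma v)_i\phi_i:\ v\in\mathbb R^N\Big\}.$$

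If $y\in Z_j$ and $\|y\|=1$, then $|v|\le2M^{-1/2}$. Since the rows of $\Gamma$ have norm $\sqrt N$,

$$\|y\|_{L_\infty}\lesssim\sqrt N . \tag{4.2}$$

Let $|B|\ge1/M$ and $s=\lceil M|B|\rceil$. The weights $M|B\cap I_i|$ lie in $[0,1]$ and have sum at most $s$. Therefore

$$\int_B|y|\lesssim M^{-1/2}\max_{|S|=s}\sum_{i\in S}|(\Gamma v)_i|\lesssim\frac{\sqrt s}M\max_{|S|=s}\|\Gamma_S\| .$$

By (4.1), the projector $P_j$ onto $Z_j$ satisfies

$$\frac{\|P_j1_B\|^2}{|B|}\lesssim\frac NM+|B|\log\frac e{|B|}.$$

For $|B|<1/M$ the same estimate follows from (4.2). The entropy of a partition into $n$ sets is at most $\log n$, so $\kappa_n(P_j)\lesssim nN/M+\log n$. Hence

$$\kappa_n(P_j)\lesssim\min\{N,\ nN^{1-\theta}+\log n\}. \tag{4.3}$$

For $\theta=\infty$ the term $nN^{1-\theta}$ is absent. Indeed, then $M=2^{N-m_0}$, so that $nN/M\lesssim1$ if $n\le\sqrt M$, and $N\lesssim\log n$ otherwise.

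*The operator.* Let $L$ equal $2^j$ on $Z_j$, and $1$ on the constants. On the part of level $m$ orthogonal to all $Z_j$, let it equal $2^m$.

The number of eigenvalues not exceeding $2^k$ lies between $2^{k+1}$ and $2^{k+2}$, so $\lambda_k\asymp k$. By (4.2), $\|y\|_{L_\infty}\lesssim2^{k/2}\|y\|$ on the eigenspace for $2^k$. Summation over $k$ gives (N). Every wavelet level is invariant under $L$, and $L\gtrsim2^{m/\theta}$ on level $m$. This gives (S$_\theta$). Condition (A) is an identity.

*The error.* With $b_*$ from (3.4), choose $j$ such that $b_*\le N=2^j<2b_*$. Then either $N\ge n_\delta$ or $N\ge\max\{b_1,b_2\}$. In both cases (4.3) yields $\kappa_n(P_j)\lesssim\delta^2N^{\gamma+1}$. Lemma 4.1 with $F=Z_j$ and $b=N$ gives $H^*_{n,\delta}\gtrsim N^{-\mu}\asymp\Psi_{n,\delta}$. ∎

*Remark 4.2.* Since $A=L^{-a}$, conditions (2.2), (2.3) and (4.1) of Mathé and Pereverzev (1999) hold. Nevertheless $H^*_{n,\delta}\lesssim e_\delta$ forces $n\gtrsim n_\delta^\theta$ for finite $\theta$, and $\log n\gtrsim n_\delta$ for $\theta=\infty$. So no choice of bins can replace their approximation hypothesis on the design.

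For tensor products we need a Nikolskii inequality on the hyperbolic cross. For trigonometric polynomials and fixed $q$ it is classical, see Dũng, Temlyakov and Ullrich (2018). Here its dependence on $q$ determines the result.

**Lemma 4.2.** *There is $C$, independent of $j$ and $q\ge4$, such that every $y$ in the range of $\Pi_j$ satisfies*

$$\|y\|_{L_q}^2\le Cq^{d-1}2^{j(1-2/q)}\|y\|^2 .$$

*Proof.* Put $\beta=1-2/q$, $V_s=A_1F_{2^{s+1}-1}$ and $W_s=V_s\ominus V_{s-1}$, with $V_{-1}=\{0\}$. The range of $\Pi_j$ is the orthogonal sum of the $W_{s_1}\otimes\dots\otimes W_{s_d}$ with $|s|\le j$. We first prove two univariate inequalities:

$$\|y\|_{L_q}^2\le C2^{\beta m}\|y\|^2\quad(y\in V_m),\qquad\Big\|\sum_sy_s\Big\|_{L_q}^2\le Cq\sum_s2^{\beta s}\|y_s\|^2\quad(y_s\in W_s). \tag{4.4}$$

The first follows from (N) by Hölder's inequality. For the second we use the splitting argument of Chemin and Xu (1997). Let $y=\sum_sy_s$ be a finite sum with $\sum_s2^{\beta s}\|y_s\|^2=1$. By (N) and the Cauchy–Schwarz inequality,

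$$\Big\|\sum_{s\le m}y_s\Big\|_{L_\infty}\le C\Big(\sum_{s\le m}2^{2s/q}\Big)^{1/2}\le C_1\sqrt q\,2^{m/q}=:h_m .$$

Chebyshev's inequality gives $|\{|y|>2u\}|\le u^{-2}\sum_{h_s>u}\|y_s\|^2$. Integrating against $2^qqu^{q-1}\,du$, we get

$$\|y\|_{L_q}^q\le\frac{2^qq}{q-2}\sum_sh_s^{q-2}\|y_s\|^2=\frac{2^qq}{q-2}(C_1\sqrt q)^{q-2}.$$

This proves (4.4). Both inequalities extend to Hilbert-space-valued functions with the same constants, by the triangle inequality in $L_{q/2}$.

Now let $y$ be in the range of $\Pi_j$. Decompose it as $y=\sum_{s'}y_{s'}$, $s'\in\mathbb N_0^{d-1}$, with respect to the first $d-1$ variables. Applying the second inequality in each of these variables in turn gives

$$\|y(\cdot,t_d)\|_{L_q}^2\le(Cq)^{d-1}\sum_{s'}2^{\beta|s'|}\|y_{s'}(\cdot,t_d)\|^2 .$$

Take the $L_{q/2}$-norm in $t_d$. As a function of $t_d$, the term $y_{s'}$ belongs to $V_{j-|s'|}$. The first inequality in (4.4) therefore contributes the factor $C2^{\beta(j-|s'|)}$, and the sum over $s'$ is at most $C2^{\beta j}\|y\|^2$. ∎

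**Theorem 4.2.** *Let $d\ge2$ and $n\ge n_\delta$. Then $H^*_{n,\delta}\gtrsim e_\delta\,\omega^{(d-1)\mu/\gamma}$. If (S$_1$) holds as well, then*

$$H^*_{n,\delta}\asymp H_{n,\delta}\asymp e_\delta\,\omega^{(d-1)\mu/\gamma},$$

*and histograms with $n=n(\delta)$ bins attain the order $e_\delta$ if and only if*

$$\liminf_{\delta\to0}\frac{\log n(\delta)}{\log n_\delta}>1 .$$

*Proof.* Take $b$ from (3.5), and let $2^j\le b<2^{j+1}$. Lemma 4.2 and Hölder's inequality give

$$\|\Pi_j1_B\|^2\le Cq^{d-1}2^{j(1-2/q)}|B|^{2-2/q}.$$

By concavity, $\sum_B|B|^{1-2/q}\le n^{2/q}$ for any partition into at most $n$ sets. Hence

$$\kappa_n(\Pi_j)\le Cq^{d-1}2^j(n/2^j)^{2/q}.$$

Choose $q=4+\log(n/2^j)$, and use also $\kappa_n(\Pi_j)\le\operatorname{rank}\Pi_j$. By (2.1) and (3.7),

$$\kappa_n(\Pi_j)\lesssim b\,\min\{\Lambda,\log(n/b)\}^{d-1}\asymp b\,(\Lambda/\omega)^{d-1}.$$

Apply Lemma 4.1 with $F=G_j$, so that $N\asymp b\Lambda^{d-1}$. The second entry of the minimum is $\gtrsim\delta^2b^{2a+1}(\Lambda\omega)^{d-1}$, which equals $b^{-2\mu}$ by (3.6). This is the lower bound, and Theorem 3.2 supplies the upper bound.

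Finally, $\omega$ stays bounded exactly when $\log(n/n_\delta)\gtrsim\Lambda$, and $\Lambda\asymp\log n_\delta$. ∎

## 5. Application to Abel's equation

We return to the operator treated by Mathé and Pereverzev (1999),

$$A_1x(t)=\frac1\pi\int_t^1\frac{x(\tau)}{\sqrt{\tau-t}}\,d\tau ,$$

in their scale $L_1=(A_1^*A_1)^{-1}$ on $L_2(0,1)$. Its singular values have the order $k^{-1/2}$, see Vu Kim Tuan and Gorenflo (1994). Thus $\lambda_k\asymp k$, and (A) holds with $a=1/2$.

Both $A_1$ and $A_1^*$ are restrictions of convolutions with a truncated one-sided kernel $|t|^{-1/2}$. Its Fourier transform is $O((1+|u|)^{-1/2})$. Hence both operators map $L_2$ boundedly into $W_2^{1/2}$, and (S$_1$) holds.

To check (N), let $x\in F_N$, $y=A_1x$ and $\|y\|=1$. Then $\|x\|\lesssim N^{1/2}$, and $x=A_1^*g$ with $\|g\|\lesssim N$. Sobolev embedding and interpolation give

$$\|x\|_{L_4}\lesssim\|x\|_{W_2^{1/4}}\lesssim\|x\|^{1/2}\|x\|_{W_2^{1/2}}^{1/2}\lesssim N^{3/4}.$$

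By scaling, the difference between $t_+^{-1/2}$ and its shift by $h$ has $L_{4/3}(\mathbb R)$-norm $C|h|^{1/4}$. Hence $|y(t)-y(t')|\lesssim N^{3/4}|t-t'|^{1/4}$. The mean of $y$ over an interval of length $1/N$ is at most $\sqrt N$ in modulus. It follows that $\|y\|_{L_\infty}\lesssim\sqrt N$.

Theorems 3.3 and 4.2 thus apply for all $d\ge2$ and $\mu>0$. We record the bivariate case with $\mu=1$, the smoothness considered by Mathé and Pereverzev. Here $\gamma=4$.

**Theorem 5.1.** *Let $A=A_1\otimes A_1$ be the bivariate Abel operator, and let $x=A^*Ag$ with $\|g\|\le1$. For $n=\lceil\delta^{-1/2}\log^{3/4}(1/\delta)\rceil$ we have*

$$\Delta_{n,\delta}^2\asymp\delta\sqrt{\log(1/\delta)},\qquad H_{n,\delta}^2\asymp(H^*_{n,\delta})^2\asymp\frac{\delta\log(1/\delta)}{\sqrt{\log\log(1/\delta)}} .$$

*No histogram with $\delta^{-1/2-o(1)}$ bins, fixed or sequential, attains the first of these orders. For every $\varepsilon>0$, at most $\delta^{-1/2-\varepsilon}$ disjoint dyadic rectangles attain it.*

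*Remark 5.1.* For $d=1$, (3.2) and Lemma 3.1 show that $\lfloor n_\delta\rfloor$ equal intervals attain $e_\delta$ for every $\mu>0$. So histograms have optimal difficulty for the $d$-fold Abel operator exactly when $d=1$. The bins attaining (1.3) are finite unions of boxes. We do not know whether single boxes attain (1.3) in the range $n=n_\delta^{1+o(1)}$.
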